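# EFFICIENCY OF THE NPMLE BASED ON IMPERFECTLY RANKED AND PARTLY MEASURED SETS

Claude

*Autonomous unpublished manuscript*

We study independent sets of $k$ units, in which a judgment about each set is recorded and only some units are measured. The law of the judgment is known up to a smooth finite-dimensional parameter and has a bounded density with respect to a finite measure. It may depend on the units in any measurable way. Under positivity and identifiability conditions, we show that the nonparametric maximum likelihood estimator (NPMLE) supported on the measured values is asymptotically normal and efficient, both for the parameter and for every square-integrable linear functional. It also converges weakly over Donsker classes and obeys Wilks' theorem. Neither an entropy condition on the judgment nor concavity of the likelihood is needed. For ranked set samples in which every rank has a positive share, the conditions hold under any known ranking rule. They also hold under the Dell–Clutter and Bohn–Wolfe error models with unknown interior parameters, for nondegenerate and continuous populations, respectively.

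*AMS subject classifications.* 62G05, 62G20, 62D05.

*Key words and phrases.* Efficiency, empirical likelihood, Fredholm integral equation, imperfect ranking, missing data, nonparametric maximum likelihood estimation, ranked set sample.

## 1. Introduction

In ranked set sampling [McIntyre (1952)], units are drawn in small sets, each set is ranked by a cheap judgment, and one unit per set is measured. The ranks carry information about the unmeasured units, which the empirical distribution function ignores. Kvam and Samaniego (1994) introduced the NPMLE to recover this information, and Huang (1997) proved that it is asymptotically Gaussian and efficient.

Huang's theorem concerns a balanced design, a continuous distribution on the line and a ranker who never errs. The last assumption is the serious one. Dümbgen and Zamanzade (2020) analyzed a pointwise likelihood estimator for unbalanced designs, again under perfect ranking, and their simulations show the bias that ranking errors cause. The natural remedy is to put the errors into the likelihood, using a model such as that of Dell and Clutter (1972) or Bohn and Wolfe (1994). Ozturk (2010) used nonparametric likelihood to estimate such errors. However, we know of no efficiency theorem for the NPMLE of the population distribution under imperfect ranking.

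There are two obstacles. First, the likelihood of a set is a polynomial in the unknown distribution, and its logarithm need not be concave. Second, the standard route to asymptotic normality [van der Vaart (1995)] requires a Donsker class of scores. Perfect ranking supplies one through monotonicity. A general ranking rule need not even supply a Glivenko–Cantelli class.

The second obstacle is already present for sets of size one, that is, for data that are partly exact and partly censored. Particular models were treated by Chang (1990), Gu and Zhang (1993), van der Vaart (1994) and Huang (1999), and Bickel and Ritov (1993) constructed efficient sieve estimators. The closest general result is that of van der Laan and Gill (1999), for an NPMLE restricted essentially to the complete observations. It assumes empirical process conditions and rests on an identity for models that are linear in the distribution [van der Laan (1995)].

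In this paper we remove both obstacles. The units may take values in any standard Borel space. The judgment may be noisy, tied or intransitive, several units per set may be measured, and the judgment model may contain unknown parameters. Under the boundedness, positivity and identifiability conditions of Section 2, we prove that the NPMLE supported on the measured values is efficient and that its likelihood ratio is asymptotically chi-squared. For a known mechanism satisfying a mild covering condition, the restriction on the support is asymptotically void, so Huang's limit theorem is a special case. In general it is essential: altering perfect ranking on a null set can make unrestricted maximization inconsistent.

The proof compares the NPMLE with a weighted empirical distribution on the same support. Because the likelihood is polynomial, suprema over distributions then reduce to maxima over polynomially many tuples of data points, and this replaces the entropy condition. Comparison with a discrete version of the truth is a familiar device in consistency proofs [Murphy (1994)]. Rigollet and Stromme (2025) avoid entropy bounds in a related way for a strongly concave problem in optimal transport.

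Throughout, $k$ is fixed and the judgment model is assumed to be correct. An unknown parameter must be an interior point, so we do not treat perfect ranking as a boundary point of an error model.

## 2. Main results

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. A *set* is a vector $Z=(Z_1,\dots,Z_k)$ of independent units with distribution $G$ on $\mathcal X$. Given $Z=z$, a *record* $Y\in\mathcal Y$ has probability density $K_\theta(y,z)$ with respect to a measure $\mu$. Here $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$, and $d=0$ means that the mechanism is known. The record contains the judgments and determines the subset $J(Y)\subset\{1,\dots,k\}$ of units that are measured. We observe
$$O=(Y,(Z_l)_{l\in J(Y)}).$$

For $o=(y,(x_l)_{l\in J(y)})$, let $K_\theta(o,z)$ denote $K_\theta(y,z)$ with $z_l$ replaced by $x_l$ for $l\in J(y)$. The law of $O$ is $P_{\theta,G}=p_{\theta,G}\,\nu_G$, where
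$$p_{\theta,G}(o)=\int K_\theta(o,z)\,dG^k(z),\qquad \nu_G(do)=\mu(dy)\prod_{l\in J(y)}G(dx_l).$$
The true parameter is $\eta_0=(\theta_0,F_0)$, and we write $P_0$ and $p_0$ for the corresponding law and density. The rate at which a value $x$ gets measured is
$$\pi(x)=\sum_{l=1}^k P_0(l\in J(Y)\mid Z_l=x),$$
which the kernel defines for every $x$. We write $Gf=\int f\,dG$ and use $\|\cdot\|$ for the total variation norm.

To allow fixed numbers of each rank, let $\mathcal Y$ be divided into finitely many strata $\mathcal Y_r$, with $P_{\theta,G}(Y\in\mathcal Y_r)=\lambda_r>0$ for all $\theta$ and all $G\ll F_0$. The sample $O_1,\dots,O_n$ consists of independent observations, of which $n_r=\lambda_rn+O(\sqrt n)$ have law $P_0(\cdot\mid Y\in\mathcal Y_r)$. A single stratum gives an i.i.d. sample. Our conditions are the following.

**(A1)** The measure $\mu$ is finite. For $\theta$ in a neighborhood of $\Theta$, the kernel $K_\theta(y,z)$ and its first three derivatives in $\theta$ are uniformly bounded, and the set $\{K_\theta>0\}$ does not depend on $\theta$.

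**(A2)** We have $\inf_x\pi(x)>0$, and there is a constant $C$ such that $\|G-G'\|\le C\|P_{\theta,G}-P_{\theta_0,G'}\|$ for all $\theta,G,G'$.

**(A3)** The point $\theta_0$ is interior to $\Theta$, and $P_{\theta,F_0}=P_0$ only if $\theta=\theta_0$. The Fisher information of the parametric model $\{P_{\theta,F_0}\}$ is nonsingular at $\theta_0$.

For a known mechanism with finitely many possible records, (A1) and (A3) are automatic. Condition (A2) holds whenever the first unit is always measured, as in judgment post-stratification with any number of rankers. Ranked set samples are treated in Corollary 2.1.

Let $X_1,\dots,X_N$ be all the measured values, and let $\mathcal F_n$ be the class of distributions concentrated on them. The NPMLE $\hat\eta_n=(\hat\theta_n,\hat F_n)$ is any measurable maximizer over $\Theta\times\mathcal F_n$ of
$$l_n(\theta,G)=\sum_{i=1}^N\log G\{X_i\}+\sum_{j=1}^n\log p_{\theta,G}(O_j).$$
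Let $\tilde F_n\in\mathcal F_n$ give $X_i$ a weight proportional to $1/\pi(X_i)$. When $\pi$ is constant, as in a balanced design, $\tilde F_n$ is the empirical distribution $F_n$.

**THEOREM 2.1 (Consistency and rate).** *Under* (A1)–(A3), *the NPMLE exists and has finite log-likelihood with probability tending to* 1, *and*
$$|\hat\theta_n-\theta_0|+\|\hat F_n-\tilde F_n\|=O_p(n^{-1/2}).$$

Let $H=\mathbb R^d\times\{a\in L_2(F_0):F_0a=0\}$, with its natural inner product. The score in the direction $h=(b,a)\in H$ is
$$\dot lh(O)=b^T\partial_\theta\log p_{\theta,F_0}(O)\big|_{\theta=\theta_0}+E_0\Big[\sum_{l=1}^ka(Z_l)\,\Big|\,O\Big].$$
Define the information operator $I$ on $H$ by $\langle h,Ih'\rangle=P_0(\dot lh\,\dot lh')$, and put $U_n(h)=n^{-1/2}\sum_j\dot lh(O_j)$. For $g=(\beta,\psi)\in H$ and $\eta=(\theta,G)$, write
$$(\eta-\eta_0)g=\beta^T(\theta-\theta_0)+(G-F_0)\psi.$$

**THEOREM 2.2 (Convergence in distribution and efficiency).** *Under* (A1)–(A3), *the operator $I$ has a bounded inverse and the following hold:*

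(i) *For every $g\in H$,*
$$\sqrt n(\hat\eta_n-\eta_0)g=U_n(I^{-1}g)+o_p(1)\Rightarrow_D N(0,\langle g,I^{-1}g\rangle).$$

(ii) *If $\mathcal G$ is a countable $F_0$-Donsker class with a finite, square-integrable envelope, then $\sqrt n(\hat\theta_n-\theta_0,\hat F_n-F_0)$ converges in distribution in $\mathbb R^d\times\ell^\infty(\mathcal G)$ to a tight centered Gaussian process, with covariance determined by* (i).

(iii) *In both* (i) *and* (ii), *the estimator is regular and asymptotically efficient.*

**THEOREM 2.3 (Likelihood ratio).** *Under* (A1)–(A3), *for every nonzero $g\in H$,*
$$2\Big[l_n(\hat\eta_n)-\sup\{l_n(\eta):\eta\in\Theta\times\mathcal F_n,\ (\eta-\eta_0)g=0\}\Big]\Rightarrow_D\chi_1^2.$$

This gives confidence intervals for a mean, a probability or an error parameter without estimating a variance. For a simple random sample it is the theorem of Owen (1988).

Call a class of functions *uniformly totally bounded* if, for each $\varepsilon>0$, its $L_1(Q)$ covering numbers at radius $\varepsilon$ are bounded over all probability measures $Q$. Indicators of a Vapnik–Chervonenkis class have this property.

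**THEOREM 2.4 (Unrestricted maximization).** *Let $d=0$.*

(i) *Assume* (A1) *and* (A2). *Suppose that the class $\{o\mapsto K(o,z):z\in\mathcal X^k\}$ and the class of all one-variable sections $z_l\mapsto K(y,z)$ are uniformly totally bounded. Then, with probability tending to* 1, *every maximizer of $l_n$ over all distributions on $\mathcal X$ lies in $\mathcal F_n$.*

(ii) *There is a mechanism satisfying* (A1) *and* (A2), *with $k=3$ and $F_0$ uniform on $[0,1]$, that agrees almost surely with perfect ranking and has the following property. No estimator whose log-likelihood is within $o_p(n)$ of the unrestricted supremum converges weakly to $F_0$ in probability.*

**COROLLARY 2.1 (Ranked set samples).** *Let $k\ge2$, and suppose that the unit with judged rank $r$ is measured in $n_r=\lambda_rn+O(\sqrt n)$ sets, where $\lambda_1,\dots,\lambda_k>0$. Theorems* 2.1–2.3 *hold in each of the following cases:*

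(a) *The ranking is drawn from any known Markov kernel from $\mathcal X^k$ to the permutations, and $F_0$ is arbitrary.*

(b) (Dell–Clutter.) *The units are real and are ranked by $Z_l+\sigma\epsilon_l$, with independent standard normal errors. The unknown $\sigma$ is interior to a compact interval in $(0,\infty)$, and $F_0$ is not a point mass.*

(c) (Bohn–Wolfe.) *The units are real, and the unit judged $r$th has true rank $s$ with probability $\theta_{rs}$, ties being broken at random. The unknown doubly stochastic matrix is interior to a compact set of such matrices with positive entries, and $F_0$ is continuous.*

**REMARK 2.1.** The equation $Ih=g$ is a Fredholm equation of the second kind. For $d=0$ it reads
$$\pi(x)a(x)+\int q(x,x')a(x')\,dF_0(x')=\psi(x)+\text{constant},$$
with the square-integrable kernel $q$ given in (7) below. In a balanced design the empirical distribution is regular. Hence the NPMLE is asymptotically at least as precise, even when $\theta$ is estimated.

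**REMARK 2.2.** Take $F_0$ continuous on the line, $J=\{1\}$ and $Y=1+\#\{l\ge2:Z_l\le Z_1\}$, with the values of $Y$ as strata. Then $l_n$ is, up to a constant, the log-likelihood studied by Huang (1997). The classes in Theorem 2.4(i) are built from indicators of intervals, so his Theorem 2.2 follows from ours.

**REMARK 2.3.** Local maxima do no harm once they are high enough. The proofs of Theorems 2.1 and 2.2 apply to any stationary point of $l_n$ on $\Theta\times\mathcal F_n$ at which $l_n\ge l_n(\theta_0,\tilde F_n)$. In a balanced design it suffices to reach $\max_\theta l_n(\theta,F_n)$. For a known mechanism and a balanced design, every limit point of the EM algorithm started at $F_n$ is therefore efficient.

**REMARK 2.4.** Let $k=1$ and $d=0$. Suppose that a unit is measured with a fixed positive probability and is otherwise located in a cell of an independent random partition. Conditions (A1) and (A2) hold if the expected number of cells is finite, whatever their shapes. The finiteness of $\mu$ cannot simply be dropped. If half the units are measured and the cells have probabilities $2^{-i}$, then with probability bounded away from zero a cell of mass about $1/n$ is reported but contains no measured value. In that case $l_n\equiv-\infty$ on $\mathcal F_n$.

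## 3. Proofs

The letters $c$ and $C$ denote positive constants. Let $\mathbb P_n$ be the empirical measure of $O_1,\dots,O_n$, and put
$$A_n=\frac1n\sum_{i=1}^N\frac{\delta_{X_i}}{\pi(X_i)},\qquad \alpha_n=A_n(\mathcal X),\qquad \tilde F=\tilde F_n=A_n/\alpha_n.$$
(If $N=0$, put $\tilde F=F_0$.) Write $\tilde\eta=(\theta_0,\tilde F)$, $\tilde P=P_{\tilde\eta}$ and $p_n=p_{\tilde\eta}$. Symmetrizing $K_\theta(o,z)$ in $z$ does not change $p_{\theta,G}$, so we take it to be symmetric, and we write $K=K_{\theta_0}$.

Observations of small likelihood are controlled by
$$P_0(1/p_0)\le\mu(\mathcal Y),\qquad \tau(\kappa):=P_0\big(p_0^{-1}1_{\{p_0<\kappa\}}\big)\to0\quad\text{as }\kappa\to0.\tag{1}$$
The sampling estimates that we need are collected in Lemma A.1 of the Appendix. They allow us to work on the event, of probability tending to 1, on which $\alpha_n$ and all $p_n(O_j)/p_0(O_j)$ lie in $[1/2,2]$ and all $np_0(O_j)\ge1$.

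It is convenient to treat $\theta$ and $G$ together. Let $\Xi$ be the disjoint union of $\{1,\dots,d\}$ and $\mathcal X$. A pair $h=(b,a)$ is a function on $\Xi$, and a difference of two parameters is a signed measure $\zeta$ on $\Xi$. We write $\zeta^2f=\iint f\,d\zeta\,d\zeta$. Let $\bar G$ be $G$ plus counting measure on $\{1,\dots,d\}$. Let $\|\cdot\|_0$ and $\|\cdot\|_n$ be the $L_2(\bar G)$ norms for $G=F_0$ and $G=\tilde F$. Extend $\pi$ by zero to $\Xi$.

The derivative of $p_{\theta,G}(o)$ at $(\theta_0,G)$ is the function on $\Xi$ given by
$$\dot p_G(o,s)=\frac{\partial p_{\theta,G}(o)}{\partial\theta_s}\Big|_{\theta_0},\qquad \dot p_G(o,x)=k\int K(o,x,z_2,\dots,z_k)\,dG^{k-1}.$$
The second derivative $\ddot p_G(o,\xi,\xi')$ is defined in the same way. Both are bounded. We use the subscripts $0$ and $n$ for $G=F_0$ and $G=\tilde F$. Uniformly in $o$ and $G$, as $\|\zeta\|\to0$,
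$$p_{(\theta_0,G)+\zeta}=p_{\theta_0,G}+\zeta\dot p_G+\tfrac12\zeta^2\ddot p_G+O(\|\zeta\|^3).\tag{2}$$
Since $K_\theta$ is nonnegative and bounded, with bounded second derivatives near $\theta_0$, we have $|\partial_\theta K|^2\le CK$. Also $K^2\le CK$. By Jensen's inequality,
$$\bar G\,\dot p_G(o,\cdot)^2\le Cp_{\theta_0,G}(o).\tag{3}$$

We begin with the global behavior of the likelihood. For $M\ge0$ let
$$\mathcal L_n(M)=\{\eta\in\Theta\times\mathcal F_n:l_n(\eta)\ge l_n(\tilde\eta)-M\}.$$

**LEMMA 3.1.** *For every $M$, $\sup_{\eta\in\mathcal L_n(M)}\|\eta-\tilde\eta\|=o_p(1)$.*

**PROOF.** For $\eta=(\theta,G)$, put $w(x)=G\{x\}/\tilde F\{x\}$ at the measured values and $W(o)=\prod_{l\in J(y)}w(x_l)$. For $0<\varepsilon\le1$, define
$$L_\varepsilon(\eta)=\mathbb P_n\log\frac{W(p_\eta+\varepsilon)}{p_n}\ \ge\ \frac{l_n(\eta)-l_n(\tilde\eta)}n.$$
We show, one factor at a time, that $\mathbb P_n$ can be replaced by $\tilde P$ with error $o_p(1)$, uniformly on $\{L_\varepsilon\ge-1\}$.

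The power $p_\eta^m$ is an average of products of $m$ kernels. Hence
$$\sup_\eta|(\mathbb P_n-\tilde P)p_\eta^m|\le\sup_\theta\max_{z^1,\dots,z^m}\Big|(\mathbb P_n-\tilde P)\prod_{i=1}^mK_\theta(\cdot,z^i)\Big|=o_p(1),\tag{4}$$
where the coordinates of the $z^i$ range over the measured values. Indeed, the $\tilde P$-integral is the $\tilde F^k$-integral of a bounded function. So Lemma A.1(i), applied on a finite net in $\Theta$, shows that both integrals are uniformly close to the $P_0$-integral. By the Weierstrass theorem, $\sup_\eta|(\mathbb P_n-\tilde P)\log(p_\eta+\varepsilon)|=o_p(1)$.

Polynomial approximation and Lemma A.1(i) also give, for every continuous function $\Psi$,
$$\sup_\theta\big|\nu_{\tilde F}\Psi(p_{\theta,\tilde F},p_n)-\nu_{F_0}\Psi(p_{\theta,F_0},p_0)\big|=o_p(1).\tag{5}$$
Taking $\Psi(s,t)=t\log t$ shows that $\tilde P\log p_n\to P_0\log p_0$ in probability. By Lemma A.1(i) and (iv), $\mathbb P_n\log p_n$ has the same limit.

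Next, $n^{-1}\sum_iw(X_i)\le k\alpha_n$, and $L_\varepsilon\ge-1$ bounds $n^{-1}\sum_i\log w(X_i)$ from below. Thus $n^{-1}\sum_i|\log w(X_i)|=O_p(1)$ uniformly. Let $\tilde\pi$ be defined as $\pi$, with $\tilde F$ in place of $F_0$. Then
$$\tilde P\log W=\frac1n\sum_i\frac{\tilde\pi(X_i)}{\alpha_n\pi(X_i)}\log w(X_i)=\mathbb P_n\log W+o_p(1),$$
because $\max_i|\tilde\pi(X_i)-\pi(X_i)|=o_p(1)$ by Lemma A.1(i).

Now use $\log t\le2(\sqrt t-1)$, $\sqrt{p+\varepsilon}\le\sqrt p+\sqrt\varepsilon$ and $\nu_{\tilde F}W\le\mu(\mathcal Y)$. Uniformly on $\{L_\varepsilon\ge-1\}$,
$$L_\varepsilon(\eta)\le-\int\big(dP_\eta^{1/2}-d\tilde P^{1/2}\big)^2+2\sqrt{\varepsilon\mu(\mathcal Y)}+o_p(1).\tag{6}$$
Since $\varepsilon$ is arbitrary, $\|P_\eta-\tilde P\|=o_p(1)$ uniformly on $\mathcal L_n(M)$. By (A2) the same is true of $\|G-\tilde F\|$. It is then true of $\|P_{\theta,\tilde F}-\tilde P\|$, because $\|P_{\theta,\tilde F}-P_{\theta,G}\|\le k\|G-\tilde F\|$. By (5) with $\Psi(s,t)=|s-t|$, it is true of $\|P_{\theta,F_0}-P_0\|$. This continuous function of $\theta$ vanishes only at $\theta_0$. □

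We next study the information. Define
$$q(\xi,\xi')=P_0\left[\frac{\dot p_0(\cdot,\xi)\dot p_0(\cdot,\xi')}{p_0^2}-\frac{\ddot p_0(\cdot,\xi,\xi')}{p_0}\right].\tag{7}$$
Let $q_\kappa$ be the same expression with the first term multiplied by $1_{\{p_0\ge\kappa\}}$. By (1), $q_\kappa$ is bounded. By (3) and Minkowski's inequality,
$$\|q-q_\kappa\|_{L_2(\bar F_0^2)}\le C\tau(\kappa).\tag{8}$$
The corresponding integral operators $Q$ and $Q_\kappa$ on $L_2(\bar F_0)$ are therefore compact.

**LEMMA 3.2.** *For $h\in H$, the function $Ih$ differs from $\pi h+Qh$ by a constant multiple of $1_{\mathcal X}$. Furthermore, $\langle h,Ih\rangle\ge c\|h\|_0^2$.*

**PROOF.** We have
$$\dot lh(o)=\sum_{l\in J(y)}a(x_l)+\frac{\bar F_0(h\dot p_0(o,\cdot))}{p_0(o)}.$$
By (1) and (3), $\dot l$ is bounded from $H$ to $L_2(P_0)$. For bounded $h$, put $\eta_t=(\theta_0+tb,(1+ta)F_0)$. The density of $P_{\eta_t}$ with respect to the finite measure $\nu_{F_0}$ is
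$$f_t(o)=p_{\eta_t}(o)\prod_{l\in J(y)}(1+ta(x_l)).\tag{9}$$
It has bounded derivatives in $t$, and for small $t$ it vanishes exactly where $p_0$ does. Differentiating $\int f_t\,d\nu_{F_0}=1$ twice gives $P_0\dot lh=0$ and
$$P_0(\dot lh)^2=-P_0\,\partial_t^2\log f_t\big|_{t=0}=\langle h,\pi h+Qh\rangle.$$
The first assertion follows by continuity and polarization.

Apply (A2) to $\eta_t$ and $\eta_0$, divide by $t$ and let $t\to0$. This gives $F_0|a|\le CP_0|\dot lh|$, which extends to all $h\in H$ by continuity. So $\dot lh=0$ forces $a=0$, and then $b=0$ by (A3). Thus $I$ is one-to-one. Since $\inf_{\mathcal X}\pi>0$, it is the sum of an invertible operator and a compact one. By the Fredholm alternative it is invertible, and it is self-adjoint and nonnegative. □

Since $P_0\dot lh=0$ for all $h\in H$, there is a constant $c_0$ such that $\pi+P_0(\dot p_0/p_0)=c_01_{\mathcal X}$ almost everywhere $\bar F_0$. The centered gradient of $l_n/n$ at $\tilde\eta$ is
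$$\Gamma_n(\xi)=\alpha_n\pi(\xi)+\mathbb P_n\frac{\dot p_n(\cdot,\xi)}{p_n}-c_01_{\mathcal X}(\xi).$$
For bounded $h=(b,a)\in H$, let $\zeta_h$ be the signed measure $(b,(a-\tilde Fa)\tilde F)$.

**LEMMA 3.3.** *We have $\max_i|\Gamma_n(X_i)|=o_p(1)$ and $\|\Gamma_n\|_n=O_p(n^{-1/2})$. For bounded $h\in H$,*
$$\sqrt n\,\zeta_h\Gamma_n=U_n(h)-\sqrt n(\tilde\eta-\eta_0)(Ih)+o_p(1).\tag{10}$$

**PROOF.** The first assertion follows from Lemma A.1(i) and (iv). For the second, write, almost surely at every measured value and on $\{1,\dots,d\}$,
$$\Gamma_n=(\alpha_n-1)\pi+\mathbb P_n\frac{\dot p_n-\dot p_0}{p_0}+\mathbb P_n\frac{\dot p_n(p_0-p_n)}{p_0p_n}+(\mathbb P_n-P_0)\frac{\dot p_0}{p_0}.$$
The first term is $O_p(n^{-1/2})$. By Minkowski's inequality and (3), the norms of the next two are at most
$$\mathbb P_n\big(\|\dot p_n-\dot p_0\|_n/p_0\big)\quad\text{and}\quad C\,\mathbb P_n\big(|p_n-p_0|p_0^{-3/2}\big).$$
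On our working event, Lemma A.1(ii) bounds the conditional mean of the $j$th summand of each, given $O_j$, by $Cn^{-1/2}/p_0(O_j)$. So both are $O_p(n^{-1/2})$ by (1).

To evaluate the last term at $X_i$, separate the summand from the observation that contains $X_i$. These summands contribute at most
$$\frac Cn\sum_j(np_0(O_j))^{-2}\le\frac Cn\mathbb P_n(1/p_0)$$
to the squared norm. Given that observation, the remaining sum has mean $O(n^{-1/2})$ and variance at most $Cv(X_i)/n$, where $v(\xi)=P_0(\dot p_0(\cdot,\xi)/p_0)^2$. The points $1,\dots,d$ are treated likewise, with no summand to separate. Since $\bar F_0v<\infty$ by (1) and (3), the second assertion follows.

For (10), put $K^h(o,z)=b^T\partial_\theta K(o,z)+K(o,z)\sum_la(z_l)$ and
$$s_G(o)=\sum_{l\in J(y)}a(x_l)-(k+|J(y)|)Ga+\frac{G^kK^h(o,\cdot)}{G^kK(o,\cdot)}.$$
This is the score at $(\theta_0,G)$ in the direction $(b,a-Ga)$. Thus $\zeta_h\Gamma_n=\mathbb P_ns_{\tilde F}$ and $s_{F_0}=\dot lh$. When $G$ changes from $F_0$ to $\tilde F$, the ratio in $s_G$ changes by $(p_0/p_n)\tilde F^kf$, where
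$$f(o,z)=\frac{K^h(o,z)}{p_0(o)}-\frac{K(o,z)\,F_0^kK^h(o,\cdot)}{p_0(o)^2}.$$
Because $(K^h)^2\le CK$,
$$F_0^kf(o,\cdot)=0,\qquad F_0^kf(o,\cdot)^2\le Cp_0(o)^{-2},\qquad |f(o,z)|\le Cp_0(o)^{-3/2}.$$
By Lemma A.1(ii), $E[|\tilde F^kf(O_j,\cdot)|\mid O_j]\le Cn^{-1/2}/p_0(O_j)$ when $np_0(O_j)\ge1$. Hence replacing $p_0/p_n$ by 1 costs $o_p(n^{-1/2})$. Replacing $f$ by the bounded function $f_\kappa=f1_{\{p_0\ge\kappa\}}$ then costs a term of mean absolute value at most $C\tau(\kappa)n^{-1/2}$.

Expand $(\mathbb P_n\otimes A_n^k)f_\kappa$ around $P_0\otimes F_0^k$. The terms without a factor $A_n-F_0$ vanish. Those with at least two differences are $O_p(1/n)$ by Lemma A.1(iii). What remains is $(A_n-F_0)g_\kappa$, where
$$g_\kappa(x)=k(P_0\otimes F_0^{k-1})f_\kappa(\cdot,x,\cdot).$$
By Minkowski's inequality, $g_\kappa$ converges in $L_2(F_0)$ to the corresponding untruncated function $g_0$. Letting $\kappa\to0$, we obtain
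$$\mathbb P_ns_{\tilde F}=\mathbb P_n\dot lh+(\tilde F-F_0)g+o_p(n^{-1/2}),\qquad g=g_0-(k+P_0|J|)a.$$

It remains to identify $g$. Let $G_t=(1+ta')F_0$, where $a'$ is bounded and $F_0a'=0$. Direct differentiation gives $P_0\,\partial_ts_{G_t}|_{t=0}=F_0(ga')$. On the other hand, $P_{\theta_0,G_t}s_{G_t}=0$, and the integrand with respect to $\nu_{F_0}$ is a polynomial in $t$ with bounded coefficients. Differentiating this identity gives $F_0(ga')=-\langle Ih,(0,a')\rangle$. So $g=-Ih$ on $\mathcal X$. □

**PROOF OF THEOREM 2.1.** The function $l_n$ is upper semicontinuous on a compact set and is finite at $\tilde\eta$ by Lemma A.1(iv). So a maximizer exists.

Let $\phi(u)=u-\log(1+u)$. For $\eta$ with finite log-likelihood, write
$$\zeta=\eta-\tilde\eta=(t,u\tilde F),\qquad u_i=u(X_i),\qquad D=\sum_i\phi(u_i),\qquad R(\eta)=D+\frac n2|t|^2.$$
The Kullback–Leibler divergence of $\tilde F$ with respect to $G$ is $\tilde F\phi(u)\le CD/n$, so Pinsker's inequality gives $n\|\zeta\|^2\le CR$. It is therefore enough to prove that, for every $M$,
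$$\sup_{\eta\in\mathcal L_n(M)}R(\eta)=O_p(1).\tag{11}$$
By Lemma 3.1, we may assume that $\|\zeta\|\le\varepsilon_n$ for some sequence $\varepsilon_n\to0$.

*Step 1: expansion.* With $e_j=p_\eta(O_j)/p_n(O_j)-1$,
$$l_n(\eta)-l_n(\tilde\eta)=\sum_iu_i-D+\sum_je_j-\sum_j\phi(e_j).$$
We have $\sum_iu_i=n\alpha_n\zeta\pi$ and $\zeta(\mathcal X)=0$. By (1) and (2),
$$\sum_iu_i+\sum_je_j=n\zeta\Gamma_n+\frac n2\zeta^2\mathbb P_n(\ddot p_n/p_n)+O_p(n\|\zeta\|^3).$$
For fixed $\kappa$ and $p_0(O_j)\ge\kappa$, we have $\phi(e_j)=\frac12(\zeta\dot p_n/p_n)^2(O_j)+O(\|\zeta\|^3)$. By Lemma A.1(i) and (iv), the kernels of these quadratic terms converge uniformly over the pairs of points that $\zeta$ can charge. Therefore, uniformly on $\|\zeta\|\le\varepsilon_n$,
$$l_n(\eta)-l_n(\tilde\eta)=n\zeta\Gamma_n-D-\frac n2\zeta^2q_\kappa-B_\kappa+o_p(1)\,n\|\zeta\|^2,\tag{12}$$
where $B_\kappa=\sum_{j:\,p_0(O_j)<\kappa}\phi(e_j)\ge0$.

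*Step 2: curvature on the sample.* Let $\bar\pi$ equal $\pi$ on $\mathcal X$ and 1 on $\{1,\dots,d\}$. Put
$$q^*(\xi,\xi')=q(\xi,\xi')-1_{\{\xi=\xi'\in\{1,\dots,d\}\}}+\Lambda1_{\mathcal X}(\xi)1_{\mathcal X}(\xi'),$$
and define $q_\kappa^*$ likewise. The bounded form $\bar F_0(\bar\pi h^2)+(h\bar F_0)^2q^*$ equals $\langle h,Ih\rangle$ on $H$, and the orthogonal complement of $H$ is spanned by $1_{\mathcal X}$. For large $\Lambda$, Lemma 3.2 shows that this form is coercive on all of $L_2(\bar F_0)$. Thus, with $\omega=\bar F_0/\bar\pi$, there is $\gamma\in(0,1/4)$ such that
$$(v\omega)^2q^*\ge-(1-4\gamma)\,\omega v^2\qquad\text{for all }v\in L_2(\omega).$$

By (8), choose $\kappa$ so that $q^*_\kappa$ is within $\gamma/2$ of $q^*$ in $L_2(\omega^2)$. Then choose a finite partition of $\Xi$ and a kernel $q'$, constant on products of cells, within $\gamma/2$ of $q_\kappa^*$. Cells of measure zero almost surely contain no data and can be ignored. Testing with step functions gives, for any signed measure $\rho$ on the remaining cells $B$,
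$$\rho^2q'\ge-(1-3\gamma)\sum_B\rho(B)^2/\omega(B).$$

Let $\omega_n=\bar A_n/\bar\pi$ and $\rho=v\omega_n$. Then $\rho(B)^2\le\omega_n(B)\int_Bv^2\,d\omega_n$. By Lemma A.1(i), $\omega_n(B)\to\omega(B)$, and the $L_2(\omega_n^2)$ norm of the bounded kernel $q'-q_\kappa^*$ converges to its $L_2(\omega^2)$ norm. Hence, with probability tending to 1,
$$(v\omega_n)^2q_\kappa^*\ge-(1-2\gamma)\,\omega_nv^2\qquad\text{for all }v.\tag{13}$$

*Step 3: large weights.* Put $u'=u1_{\{|u|\le\gamma/2\}}$ and $\zeta'=(t,u'\tilde F)$. We have $\phi(u)\ge(1-\gamma/2)u^2/2$ for $|u|\le\gamma/2$, and $\phi(u)\ge c|u|$ otherwise. So
$$\sum_iu'(X_i)^2\le\frac{2D}{1-\gamma/2},\qquad n\|\zeta-\zeta'\|\le CD.$$
Write $\zeta'=v\omega_n$. Then $n\omega_nv^2=n|t|^2+\alpha_n^{-2}\sum_iu'(X_i)^2$, and (13) gives $\frac n2\zeta'^2q_\kappa^*\ge-(1-\gamma)R$ with probability tending to 1. Since $q^*_\kappa$ is bounded, replacing $\zeta'$ by $\zeta$ changes the left side by at most $C\|\zeta\|D$. Consequently,
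$$D+\frac n2\zeta^2q_\kappa=R+\frac n2\zeta^2q_\kappa^*\ge(\gamma-o(1))R.$$
By Lemma 3.3, $n|\zeta'\Gamma_n|\le O_p(1)\sqrt R$ and $n|(\zeta-\zeta')\Gamma_n|\le o_p(1)R$. Now (12) yields
$$l_n(\eta)-l_n(\tilde\eta)\le O_p(1)\sqrt R-(\gamma-o_p(1))R,$$
which proves (11). □

We now prepare for the proofs of Theorems 2.2 and 2.3. If $R(\eta)\le M$, then all $1+u_i$ lie in a fixed compact subset of $(0,\infty)$, and $\sum_iu_i^2\le C_M$. By the Cauchy–Schwarz inequality, for every function $g$ on $\Xi$,
$$\sqrt n\,|(\eta-\tilde\eta)g|\le C_M\|g\|_n.\tag{14}$$

**LEMMA 3.4.** *Let $h\in H$ be bounded. Uniformly over $R(\eta)\le M$ and $|s|\le M$,*
$$l_n\Big(\eta+\frac{s\zeta_h}{\sqrt n}\Big)-l_n(\eta)=s\big\{U_n(h)-\sqrt n(\eta-\eta_0)(Ih)\big\}-\frac{s^2}2\langle h,Ih\rangle+o_p(1).\tag{15}$$
*The second derivative in $s$ of the left side is uniformly $O_p(1)$.*

**PROOF.** For large $n$, the perturbed point lies in $\Theta\times\mathcal F_n$ and has bounded $R$. We subtract the two versions of (12). At either point, (2), (3) and (14) give
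$$|e_j|\le C(np_0(O_j))^{-1/2}.$$
Hence $\max_j|e_j|=o_p(1)$, and with probability tending to 1 we have $B_\kappa\le C\mathbb P_n(p_0^{-1}1_{\{p_0<\kappa\}})$. This bound has mean $O(\tau(\kappa))$.

Since $\phi'(u)=u+O(u^2)$ and $\phi''(u)=1+O(|u|)$, the increment of $D$ is
$$s\sqrt n\,\zeta(\pi h)+\tfrac12s^2\langle h,\pi h\rangle+o_p(1).$$
By Lemma A.1(i), the increment of $\frac n2\zeta^2q_\kappa$ is
$$s\sqrt n\,\zeta(Q_\kappa h)+\tfrac12s^2\langle h,Q_\kappa h\rangle+o_p(1).$$
By (8), (14) and Lemma A.1(iii), we may let $\kappa\to0$ and replace $Q_\kappa$ by $Q$. Lemma 3.2 gives $\zeta(\pi h+Qh)=\zeta(Ih)$, and (15) follows from (10).

Finally, at the points considered, the derivative of $p_\eta(O_j)$ in the direction $\zeta_h$ is $\zeta_h\dot p_n(O_j,\cdot)+O(n^{-1/2})$. By (3) its square is at most $Cp_0(O_j)$. The second derivative of $p_\eta(O_j)$ is bounded, and $p_\eta(O_j)\ge p_0(O_j)/4$ with probability tending to 1. So the second derivative in $s$ is at most $C+C\mathbb P_n(1/p_0)$ in absolute value. □

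**PROOF OF THEOREM 2.2(i).** Invertibility was proved in Lemma 3.2. By (11), $R(\hat\eta_n)=O_p(1)$, and so $\hat\eta_n$ is a stationary point with probability tending to 1. At this point the left side of (15) is at most $O_p(1)s^2$ in absolute value. Divide by $s$, and let first $n\to\infty$ and then $s\to0$. This gives
$$\sqrt n(\hat\eta_n-\eta_0)(Ih)=U_n(h)+o_p(1)\tag{16}$$
for bounded $h$.

The stratum probabilities are constant along the paths (9), so $\dot lh$ has mean zero in every stratum. Thus $EU_n(h)^2\le C\|h\|_0^2$, and $U_n(h)\Rightarrow_DN(0,\langle h,Ih\rangle)$ for every $h\in H$. By (14) and Lemma A.1(iii), on our working event,
$$E\sup_{R(\eta)\le M}n\{(\eta-\eta_0)g\}^2\le C_M\|g\|_0^2,\qquad g\in H.\tag{17}$$
Bounded functions are dense in $H$, so (16) extends to all $h\in H$. Take $h=I^{-1}g$. □

**PROOF OF THEOREM 2.2(ii).** The class $\mathcal G$ is totally bounded in $L_2(F_0)$. Let $\mathcal G_\varepsilon$ consist of the differences of its members that have norm at most $\varepsilon$. By part (i), (11) and (14), it suffices to show that
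$$\sup_{f\in\mathcal G_\varepsilon}\sqrt n|(A_n-F_0)f|\quad\text{and}\quad\sup_{f\in\mathcal G_\varepsilon}A_nf^2$$
tend to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.

The variable $A_nf$ is a finite sum, over strata and positions $l$, of averages of $f(Z_l)$ with bounded weights. With probability tending to 1, the sets of one stratum can be extracted by rejection from $Cn$ unconditioned sets, whose $l$th units form a random sample from $F_0$. So $A_nf^2$ is bounded by a constant times a sum of empirical second moments of such samples. These converge uniformly, because the squares of a Donsker class with bounded means form a Glivenko–Cantelli class in probability [van der Vaart and Wellner (1996), Lemma 2.10.14].

The same construction, symmetrization and the contraction principle bound $E\sup_{\mathcal G_\varepsilon}\sqrt n|(A_n-EA_n)f|$ by a constant times the normalized Rademacher average of $\mathcal G_\varepsilon$ under $F_0$. This tends to zero by the Donsker property. Finally, $\sqrt n|(EA_n-F_0)f|\le C\varepsilon$. □

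**PROOF OF THEOREM 2.2(iii).** The densities (9) have a common zero set. They are nonnegative with bounded second derivatives, so $(\partial_tf_t)^2\le Cf_t$. Thus $f_t^{1/2}$ has a bounded derivative, and dominated convergence gives differentiability in quadratic mean with score $\dot lh$. The same holds within each stratum.

The experiments indexed by $\eta_{1/\sqrt n}$, for bounded $h\in H$, are therefore locally asymptotically normal, with central sequence $U_n(h)$ and inner product $\langle h,Ih'\rangle$. The derivative of the functional defined by $g$ is $h\mapsto\langle g,h\rangle$, which is represented in this inner product by $I^{-1}g$. By parts (i) and (ii) and Le Cam's third lemma, the estimator is regular. Its limit is the Gaussian law in the convolution theorem [van der Vaart and Wellner (1996), Theorem 3.11.2]. □

**PROOF OF THEOREM 2.3.** We use a two-sided comparison, as in Murphy and van der Vaart (1997). Put
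$$h^*=I^{-1}g,\qquad V=\langle g,h^*\rangle>0,\qquad U=U_n(h^*),\qquad T(\eta)=\sqrt n(\eta-\eta_0)g.$$
Take a bounded $h$ close to $h^*$. Adding $s\zeta_h/\sqrt n$ to $\eta$ increases $T$ by $sV_n$, where $V_n=\zeta_hg\to\langle g,h\rangle$ in probability. By (15) and (17), it increases $l_n$ by
$$s\{U-T(\eta)\}-\tfrac12s^2V+r_n.$$
On sets where $R(\eta)$ and $s$ are bounded, $r_n$ tends to zero uniformly in probability as $n\to\infty$ and then $h\to h^*$.

Start at $\hat\eta_n$, where $T=U+o_p(1)$, and take $s=-T(\hat\eta_n)/V_n$. The new point satisfies the constraint, and the loss in $l_n$ is $U^2/(2V)$ up to such a remainder. Hence a constrained maximizer exists with probability tending to 1, and by (11) it has $R=O_p(1)$.

Now start at the constrained maximizer, where $T=0$, and take $s=U/V$. The gain is again $U^2/(2V)$ up to such a remainder. The statistic is therefore $U^2/V+o_p(1)$. □

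**PROOF OF THEOREM 2.4(i).** For uniformly bounded classes, uniform total boundedness is preserved by sums, by products and by multiplication by a bounded function. It implies a uniform law of large numbers [van der Vaart and Wellner (1996), Theorem 2.4.3]. We apply this within strata, and replace $\tilde F$ by $F_0$ one coordinate at a time. It follows that (4) holds with the $z^i$ ranging over all of $\mathcal X^k$, and, using (1), that
$$\sup_x\big|\mathbb P_n(\dot p_n(\cdot,x)/p_0)-P_0(\dot p_0(\cdot,x)/p_0)\big|=o_p(1).\tag{18}$$
The proof of Lemma 3.1 used the restriction $G\in\mathcal F_n$ only in (4). So (6) holds for unrestricted $G$, and $\|G-\tilde F\|=o_p(1)$ uniformly over unrestricted maximizers $G$.

At such a maximizer, differentiation along $(1+t(a-Ga))G$, for bounded $a$, gives
$$\sum_ia(X_i)+n\int a(x)\,\mathbb P_n\frac{\dot p_G(\cdot,x)}{p_G}\,dG(x)=(N+nk)\,Ga.\tag{19}$$
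Taking for $a$ the indicator of a measured value shows that $G\ge c\tilde F$, and so $p_G\ge c^kp_n$. Splitting at $p_0=\kappa$ and using (1), we may therefore replace $\dot p_n/p_0$ by $\dot p_G/p_G$ in (18). For every $x$,
$$P_0\frac{\dot p_0(\cdot,x)}{p_0}\le\nu_{F_0}\dot p_0(\cdot,x)=\sum_l\{P_0(l\in J)+P_0(l\notin J\mid Z_l=x)\}=P_0|J|+k-\pi(x).$$
Let $E$ be the complement of the measured values and take $a=1_E$ in (19). Since $N/n\to P_0|J|$, we obtain $(\inf\pi-o_p(1))G(E)\le0$. So $G(E)=0$. □

**PROOF OF THEOREM 2.4(ii).** Let $\mathcal C$ be the Cantor set. By the Borel isomorphism theorem, its points can encode all finite lists of pairs $(x,r)\in[0,1]\times\{1,2,3\}$ with distinct first entries. Use one stratum and measure the first unit. Record its rank as in Remark 2.2, with one exception: if exactly one of the other two units lies in $\mathcal C$ and encodes a list containing $(Z_1,r)$, record $r$.

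Let $z$ encode the whole sample, and put $G=(1-t)F_n+t\delta_z$. Then $p_G(O_j)\ge(1-t)^2p_n(O_j)+2t(1-t)$, so
$$n^{-1}\{l_n(G)-l_n(F_n)\}\ge2\log(1-t)+P_0\log(1-t+2t/p_0)+o_p(1).$$
Since $P_0(1/p_0)=3$, the limit has derivative 3 at $t=0$. Thus the unrestricted supremum exceeds $l_n(F_n)+cn$ with probability tending to 1.

Suppose on the other hand that $G(\mathcal C)\le\varepsilon/2$, and let $G'$ be $G$ conditioned on the complement of $\mathcal C$. Then $G\{X_i\}\le G'\{X_i\}$ and $p_G\le p_{G'}+\varepsilon$, where $p_{G'}$ is the density under perfect ranking. The unrestricted form of (6) for perfect ranking gives
$$n^{-1}\{l_n(G)-l_n(F_n)\}\le2\sqrt{3\varepsilon}+o_p(1).$$
For small $\varepsilon$, a near-maximizer must therefore put mass more than $\varepsilon/2$ on the closed null set $\mathcal C$. This rules out weak convergence to $F_0$. □

**PROOF OF COROLLARY 2.1.** Let the record be $Y=(r,l)$, where $r$ is drawn with probability $\lambda_r$ and $l$ labels the unit judged $r$th. Take $J(Y)=\{l\}$ and stratify by $r$. If the ranker treats the units symmetrically, the label $l$ carries no information and may be omitted.

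In each case, the equally weighted average of the $k$ stratum distributions of the measured value is $G$. This gives the inequality in (A2), and $\pi\ge k\min_r\lambda_r$. Case (a) follows.

In case (b), $K_\sigma(y,z)$ is positive and equals $\lambda_r$ times the $N(0,\sigma^2I_k)$ probability of a set that does not depend on $\sigma$. Its derivatives are bounded by the $L_1$ norms of the derivatives of the normal density, so (A1) holds. Let $X$ be the measured value, $\Phi$ the standard normal distribution function and $f=\arctan$. Then
$$E_\sigma\frac{f(X)\{r-(k+1)/2\}}{k\lambda_r}=\frac{k-1}2E\left[\{f(Z_1)-f(Z_2)\}\left\{\Phi\Big(\frac{Z_1-Z_2}{\sigma\sqrt2}\Big)-\frac12\right\}\right].$$
Unless $F_0$ is a point mass, this expectation has a strictly negative derivative in $\sigma$. So $\sigma$ is identifiable and its score is nonzero, which is (A3).

In case (c), $K_\theta$ is positive and affine in the $(k-1)^2$ free entries of the matrix. Condition (A3) follows from the linear independence of the densities of the $k$ order statistics with respect to $F_0$. □

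## APPENDIX

**LEMMA A.1.** *Let $m\ge0$ be fixed, and let all functions below be measurable.*

(i) *Let $v$ range over the tuples of a fixed length whose entries are observations $O_j$ or measured values $X_i$. If $|f(o,z,v)|\le C/p_0(o)$, and in particular if $f$ is bounded, then*
$$\max_v\big|(\mathbb P_n\otimes\tilde F^m-P_0\otimes F_0^m)f(\cdot,\cdot,v)\big|=o_p(1).$$

(ii) *If $v=(O_j,O_{j'})$ for given $j,j'$, and $|f(z,v)|\le1$, then*
$$E\big[\{(\tilde F^m-F_0^m)f(\cdot,v)\}^2\mid v\big]\le C\big\{n^{-1}F_0^mf(\cdot,v)^2+n^{-2}\big\}.$$

(iii) *For $g\in L_2(F_0)$, both $EA_ng^2$ and $nE\{(A_n-F_0)g\}^2$ are at most $CF_0g^2$. The integral of a fixed bounded function against a product of two or more factors of the form $\mathbb P_n-P_0$ or $A_n-F_0$ is $O_p(1/n)$.*

(iv) *In probability, $\min_jnp_0(O_j)\to\infty$ and $\max_j|p_n(O_j)/p_0(O_j)-1|\to0$.*

**PROOF.** Write $A_n=n^{-1}\sum_j\rho_j$, where $\rho_j$ is the contribution of $O_j$. These random measures are independent, have bounded mass and satisfy $E\rho_j\le CF_0$. Since $n_r=\lambda_rn+O(\sqrt n)$, the measures $E\mathbb P_n$ and $EA_n$ have densities $1+O(n^{-1/2})$ with respect to $P_0$ and $F_0$. The first two bounds in (iii) follow, and so does $\alpha_n=1+O_p(n^{-1/2})$.

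For the rest of (iii), split each factor into its centered part and a bias of total variation $O(n^{-1/2})$. A product of $i$ centered parts has second moment $O(n^{-i})$, because a term in the expansion of its square has mean zero unless every index occurs at least twice.

For (i), suppose first that $f$ is bounded, and replace $\tilde F$ by $A_n$. Condition on the observations that enter $v$. The conditional mean of $(\mathbb P_n\otimes A_n^m)f$ is within $Cn^{-1/2}$ of $(P_0\otimes F_0^m)f$, and changing one other observation changes the statistic by at most $C/n$. By the bounded differences inequality [McDiarmid (1989)], a deviation of size $\varepsilon$ has probability at most $2e^{-cn\varepsilon^2}$ for large $n$. There are only polynomially many $v$, so a union bound applies. For general $f$, the part on $\{p_0<\kappa\}$ is at most $C(\mathbb P_n+P_0)(p_0^{-1}1_{\{p_0<\kappa\}})$, whose mean is $O(\tau(\kappa))$.

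For (ii), expand
$$A_n^mf=n^{-m}\sum_{j_1,\dots,j_m}(\rho_{j_1}\otimes\dots\otimes\rho_{j_m})f.$$
Terms with a repeated index, or with index $j$ or $j'$, contribute $O(1/n)$. Each other term has conditional second moment at most $CF_0^mf^2$, and two such terms are conditionally independent unless they share an index. Their normalized sum thus has variance at most $CF_0^mf^2/n$. Its mean is within $Cn^{-1/2}F_0^m|f|+C/n$ of $F_0^mf$. This proves (ii) for $A_n$. To pass to $\tilde F$, note that, given $v$, $E(\alpha_n-1)^2\le C/n$ and $P(\alpha_n<1/2)$ is exponentially small.

For (iv), we have $nP_0(p_0<M/n)\le M\tau(M/n)\to0$, which gives the first assertion. By (ii), the sum of $(p_n(O_j)/p_0(O_j)-1)^2$ over the $j$ with $1/n\le p_0(O_j)<\kappa$ has mean at most $C\tau(\kappa)$. By (i), $\max_j|p_n(O_j)-p_0(O_j)|=o_p(1)$, which handles the $j$ with $p_0(O_j)\ge\kappa$. Let $\kappa\to0$. □
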